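# Factor 1/2 Is NP-Hard for Sum-Min Diversity under Matroid Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The *sum-min* diversity of a set of points in a metric space is the sum of their nearest-neighbor distances. Bhaskara, Ghadiri, Mirrokni and Svensson gave a factor $1/8$ approximation for maximizing it over the independent sets of a matroid. They also ruled out factors above $1/2$, under the planted clique assumption. We show that $1/2$ is not the right threshold. Every constant factor above $17/36$ is NP-hard, already for partition matroids. For matroids given by an independence oracle, no randomized polynomial time algorithm achieves $0.422$ unless NP = RP. Thus sum-min diversity is strictly harder than sum-sum diversity, which has a $(1/2-\epsilon)$-approximation under every matroid. We also prove, with no complexity assumption, that a factor of $0.78$ requires $\exp(n^{\Omega(1)})$ independence queries even in ultrametrics.

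## 1 Introduction

A search engine or recommender system often has to return items that differ from one another while respecting quotas on brands or sources. The standard model places the items in a metric space $(V,d)$ and asks for the most diverse independent set of a matroid on $V$. Two common measures of diversity are

$$\textsf{sum-min}(S)=\sum_{u\in S}d(u,S\setminus u),\qquad \textsf{sum-sum}(S)=\sum_{u,v\in S}d(u,v).$$

For sum-sum, local search achieves $1/2-\epsilon$ under any matroid [1, 5], and Euclidean distances admit an approximation scheme [6]. Sum-min, also called remote-pseudoforest, is less well understood. Under a cardinality constraint, Chandra and Halldórsson [7] gave a logarithmic approximation. Bhaskara et al. [4] obtained the first constant factor, $1/8$, by rounding a linear program, and their result holds for every matroid. Mahabadi and Narayanan [14] later gave a combinatorial constant factor algorithm for the cardinality case. For matroids, recent work [15] still quotes $1/8$.

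To our knowledge, the strongest known hardness factor is the $1/2$ of [4]. It comes from a cardinality constraint and a metric with distances 1 and 2. This leaves open whether better rounding, or a stronger relaxation, could bring the matroid guarantee up to $1/2$.

**Our contributions.** We show that it cannot.

- In ultrametrics, a factor of $0.78$ requires $\exp(n^{\Omega(1)})$ independence queries, regardless of running time (Theorem 1). Finite ultrametrics embed isometrically in Euclidean space, so the approximation scheme of [6] has no analogue for sum-min in the oracle model. We present this first, in Section 2, as it contains the basic construction.

- In general metrics, with the matroid given by an independence oracle, no randomized polynomial time algorithm achieves $0.422$ unless NP = RP (Theorem 2). Under this assumption, the guarantee of [4] can be improved by a factor of at most $3.38$.

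- For explicitly given partition matroids, every constant factor above $17/36\approx0.4722$ is NP-hard (Theorem 3).

**Why the factor drops below 1/2.** Here is the informal picture. A tight cluster of points can be used in two ways. It can hold a single *lone* point, which earns the distance to another cluster, or it can be *crowded* with many points that each earn very little.

Suppose that making a fraction $q$ of the clusters lone earns $\rho q$. Suppose also that the matroid secretly pairs the clusters, and that a pair's income from crowding can be collected in either member. The optimum makes one cluster of each pair lone, at no cost. An algorithm that does not know the pairing loses a fraction $q^2$ of the income from crowding. Now place a factor $1/2$ hard instance in each cluster. The optimum earns $2+\rho/2$, while the algorithm earns at most $\max_q(1-q^2+\rho q)=1+\rho^2/4$. For small $\rho$ the ratio is below $1/2$.

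To obtain better constants, we nest this construction, and we make the lone points lose a factor of two as well. The second step is delicate, because any point of a cluster can act as a lone point at negligible cost in the matroid. We add *guard* clusters that halve the income of lone points. The optimum can place the guards out of the way, but doing so requires solving a label cover instance.

**Borrowed tools.** Hiding a partition in a smoothed submodular function is the symmetry gap method of [11, 19]. It is applied to matroid rank functions in [9]. Nesting it along a tree is inspired by the integrality gap for group Steiner tree [12]. Encoding independent sets by distances 1 and 2 is standard [16, 4]. The guards use the long code [3], and Section 4 uses Håstad's translation of linear equations into clauses [13].

### 1.1 Notation and Preliminaries

We write $n=|V|$, and $\mathsf{opt}$ for the largest sum-min value of an independent set. As in [4], solutions need not be bases. Sets with at most one point have value 0. An algorithm has *factor* $\beta$ if it always returns an independent set, and the expected value of this set is at least $\beta\cdot\mathsf{opt}$.

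**Matroids from capacity functions.** Let $L$ be a finite set of *locations*. A *capacity function* is a monotone submodular function $F$ on subsets of $L$ with $F(\emptyset)=0$. Suppose that every point of $V$ has a location, that some points are marked *free*, and that $K$ is a positive integer for which $KF$ is integer-valued. Call $S\subseteq V$ independent if, for all $T\subseteq L$,

$$\#\{\text{non-free points of } S \text{ located in } T\}\le K\,F(T).\tag{1}$$

This defines a matroid $\mathcal M_F$ [8]. We use two facts about it.

- **(M1)** Independence can be tested deterministically in polynomial time, with $\mathrm{poly}(|L|)$ evaluations of $F$. Indeed, checking (1) is a submodular minimization problem [18].
- **(M2)** Let $C=\{x_1,\dots,x_m\}\subseteq L$. Taking $K\big(F(\{x_1,\dots,x_i\})-F(\{x_1,\dots,x_{i-1}\})\big)$ non-free points at each $x_i$ gives an independent set of size $KF(C)$. This follows from submodularity.

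**Hard problems.** We use three polynomial time reductions from a SAT formula $\Phi$.

- *Label cover* [2, 17], in the regular form of [10]. For each $s>0$ there are a constant-size alphabet $\Sigma$ and a reduction producing a simple biregular bipartite graph $(W,U,E)$ with maps $\pi_e:\Sigma\to\Sigma$. A labeling $\ell$ satisfies the edge $e=wu$ if $\pi_e(\ell(w))=\ell(u)$. If $\Phi$ is satisfiable, some labeling satisfies all edges. Otherwise none satisfies more than a fraction $s$.
- *Independent set* [20]. The reduction produces a graph on $m\ge2$ vertices. Its independence number is at least $m^{2/3}$ if $\Phi$ is satisfiable, and at most $m^{1/3}$ otherwise.
- *Linear equations* [13]. For each $\epsilon>0$, the reduction produces equations $xyz=\omega$ over $\{\pm1\}$, each on three distinct variables. If $\Phi$ is satisfiable, a fraction $1-\epsilon$ of them can be satisfied. Otherwise at most $1/2+\epsilon$ can.

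## 2 Basic Construction

**Theorem 1.** *Every randomized algorithm with factor $0.78$ for sum-min diversity under a matroid constraint makes $\exp(n^{\Omega(1)})$ independence queries in the worst case. This holds even for ultrametrics, and with unbounded running time.*

Fix $\delta=10^{-5}$. For arguments in $[0,1]$, define

$$\psi(s)=1-(1-s)^2,\qquad \varphi(x,y)=\psi\Big(\frac{x+y}2\Big)+\max\Big\{\frac{|x-y|}{2}-\delta,\,0\Big\}^2 .$$

Note that $\varphi(x,y)=\psi(\frac{x+y}2)$ whenever $|x-y|\le2\delta$. The next lemma is proved in Section A.1.

**Lemma 1.** *We have $\varphi(0,y)\ge y-\delta$. If $f_1,f_2$ are capacity functions with values in $[0,1]$, then so are $\varphi(f_1,f_2)$ and $\psi(\frac{f_1+f_2}2)$.*

**Hiding a partition in a tree.** Consider a complete rooted tree in which the children of each internal node are indexed by a set $X$. Let $X$ be split into $J$ equal blocks, and block $i$ into equal halves $X_i^{+1}$ and $X_i^{-1}$. For $b\in\{\pm1\}^J$, put $A_b=\bigcup_iX_i^{b_i}$.

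The set $L$ of locations includes the leaves. For a leaf $v$, let $g_v(T)=f^b_v(T)=\mathbf 1[v\in T]$. For an internal node $v$ of depth $j$, let

$$\begin{aligned}
g_v&=(1-\tau_j)\,\psi\big(\operatorname{avg}_{u\in X}g_u\big)+\tau_ja_v,\\
f^b_v&=(1-\tau_j)\,\varphi\big(\operatorname{avg}_{u\in A_b}f^b_u,\ \operatorname{avg}_{u\notin A_b}f^b_u\big)+\tau_ja_v,
\end{aligned}\tag{2}$$

where $u$ ranges over the children of $v$. Here $\tau_j\in[0,1]$, and $a_v$ is a $[0,1]$-valued capacity function that does not depend on $b$. These extra terms are needed only in Section 3.

For a constant $\gamma_0$, put $F_0=\gamma_0g_{\rm root}$ and $F_b=\gamma_0f^b_{\rm root}$. By Lemma 1 these are capacity functions. The function $F_0$ depends neither on $b$ nor on how the blocks are halved.

**Lemma 2.** *Suppose that $\mathcal M_{F_0}$ and all the $\mathcal M_{F_b}$ are defined on the same metric space, with the same $K$. For every algorithm making at most $q$ independence queries, there is a $b$ such that its outputs on $\mathcal M_{F_0}$ and $\mathcal M_{F_b}$, using the same random bits, differ with probability at most $q\cdot\mathrm{poly}(|L|)\cdot e^{-2\delta^2J}$.*

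*Proof.* Fix $T\subseteq L$ and an internal node $v$, and draw $b$ uniformly. Half the difference between the averages of $g_u(T)$ over $A_b$ and over its complement has the form $\sum_ib_i\xi_i$, with fixed numbers $|\xi_i|\le 1/(2J)$. By Hoeffding's inequality, its absolute value exceeds $\delta$ with probability at most $2e^{-2\delta^2J}$. If this happens at no node, induction from the leaves gives $F_b(T)=F_0(T)$.

Now fix the algorithm's random bits and run it on $\mathcal M_{F_0}$, answering its queries by (M1). This evaluates $F_0$ on $q\cdot\mathrm{poly}(|L|)$ sets that do not depend on $b$. If $F_b$ agrees with $F_0$ on all of them, the two runs coincide. A union bound, followed by averaging over $b$ and the random bits, proves the lemma. $\square$

**Description of the instance.** Take a tree of depth 4 with $|X|=N=2J$. Let $L$ be its set of leaves, and set all $\tau_j=0$. We use these constants:

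| $j$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $\gamma_j$ | 192 | 192 | 144 | 72 | 24 |
| $\alpha_j$ | 86 | 38 | 11 | 2 | 0 |
| $\rho_j=\alpha_j+\gamma_j$ | 278 | 230 | 155 | 74 | 24 |

They satisfy $\alpha_j=\alpha_{j+1}+\gamma_{j+1}^2/(4\gamma_j)$ for $j<4$.

One application of (2) turns a common denominator $Q$ into $(NQ/\delta)^2$, so we may take $K=(N/\delta)^{30}$. Each leaf holds one free point and $192K$ non-free points. Thus $n=\Theta(N^{34})$.

Two points at the same leaf are at distance $1/K$. Points at different leaves are at distance $\rho_j/N^j$, where $j-1$ is the depth of their lowest common ancestor. These distances decrease with depth, so they form an ultrametric.

**Analysis.** We bound the optimum under each of the two kinds of matroid.

**Lemma 3.** *Under every $\mathcal M_{F_b}$, $\mathsf{opt}\ge356.5-768\delta$. Under $\mathcal M_{F_0}$, $\mathsf{opt}\le278+o(1)$.*

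*Proof.* Call the root *live*. For a live node, call its children in $A_b$ *chosen*, and its other children live. Let $C$ be the set of live leaves. Chosen nodes have $f_u^b(C)=0$, so Lemma 1 gives $f^b_{\rm root}(C)\ge1-4\delta$.

Take $KF_b(C)$ points in $C$ by (M2), and one free point below each chosen node. There are $(N/2)^j$ chosen nodes of depth $j$, so the value of this set is at least

$$192(1-4\delta)+\sum_{j=1}^42^{-j}\rho_j=356.5-768\delta .$$

For the second claim, let $S$ be independent in $\mathcal M_{F_0}$, with $|S|\ge2$. Now let $C$ be the set of leaves holding at least two points of $S$. By (1), the points at these leaves contribute at most $F_0(C)+N^4/K$.

Call a node *lone* if exactly one point of $S$ lies below it and at least two lie below its parent. Each remaining point of $S$ lies below a unique lone node, and contributes $\rho_j/N^j$ if that node has depth $j$. For a node $v$ of depth $j$, let $R_v$ be $N^j$ times the total contribution of the lone nodes in its subtree. Let $z_v=1-g_v(C)$. We claim that

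$$R_v\le\alpha_j+\gamma_jz_v .$$

If $v$ is lone, then $R_v=\rho_j$ and $z_v=1$. If $v$ is any other leaf, then $R_v=0$. In the remaining case, put $\mu=\operatorname{avg}_uz_u$, so that $z_v=\mu^2$. By induction and the AM-GM inequality,

$$R_v=\operatorname{avg}_uR_u\le\alpha_{j+1}+\gamma_{j+1}\mu\le\alpha_{j+1}+\frac{\gamma_{j+1}^2}{4\gamma_j}+\gamma_j\mu^2=\alpha_j+\gamma_jz_v .$$

At the root, the claim gives $F_0(C)+R_{\rm root}\le\gamma_0+\alpha_0=278$. $\square$

*Proof of Theorem 1.* Suppose that the algorithm makes at most $\exp(n^{1/35})=e^{o(J)}$ queries. By Lemmas 2 and 3, there is a $b$ for which its expected value under $\mathcal M_{F_b}$ is at most $278+o(1)\cdot\mathsf{opt}$. Since $278/(356.5-768\delta)<0.7799$, its factor is below $0.78$ for large $N$. $\square$

## 3 General Metrics and Matroid Constraints

**Theorem 2.** *Consider sum-min diversity under a matroid given by an independence oracle. Unless NP = RP, no randomized polynomial time algorithm has factor $0.422$. Unless P = NP, no deterministic one does.*

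We need two gadgets. The first creates a gap of two inside crowded locations. For a metric space $(L,D)$ and disjoint sets $B,C\subseteq L$, define

$$\mathrm{rew}(B,C)=\sum_{x\in B}D\big(x,(B\cup C)\setminus x\big),$$

taken to be 0 if $|B\cup C|\le1$. One should think of $B$ as the locations holding one point, and of $C$ as the crowded ones.

**Lemma 4.** *Fix $\epsilon\in(0,1/2)$. Let $\Phi$ be a formula, $Q$ a positive integer, and $(L,D)$ a metric space whose nonzero distances are at least $1/Q$. In time polynomial in $Q$ and the input size, we can build a metric space of points with locations in $L$, and an integer $K$, such that the following holds under $\mathcal M_F$ for every capacity function $F\le200$ with $QF$ integer-valued.*

*(a) If $\Phi$ is satisfiable, then $\mathsf{opt}\ge2F(C)+\mathrm{rew}(B,C)$ for all disjoint $B,C$ with $|B|\ge2$.*

*(b) Otherwise, $\mathsf{opt}\le\epsilon+\max\{F(C)+\mathrm{rew}(B,C): B\cap C=\emptyset\}$.*

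*If moreover $F(T)=\frac1Q\#\{i:T\cap Z_i\neq\emptyset\}$ for a given list of sets $Z_i\subseteq L$, we can build an instance with an explicit partition matroid that satisfies (a) and (b).*

The second gadget creates a gap for the lone points.

**Lemma 5.** *Fix $\epsilon\in(0,1/2)$. Given $\Phi$ and positive integers $J,N$, we can build in time $\mathrm{poly}(|\Phi|,J,N)$:*

- *a set of sites $X=[J]\times W\times\{\pm1\}^\Sigma\times[N]$;*
- *a set $Y$ of guards, divided into (possibly empty) groups, with $|Y|$ independent of $N$;*
- *for each guard, a set of sites that it watches.*

*Let $a(Y')$ denote the fraction of groups that meet $Y'\subseteq Y$.*

*(a) If $\Phi$ is satisfiable, there is a map $\ell:W\to\Sigma$ such that, for each $b\in\{\pm1\}^J$, some $Y_b\subseteq Y$ with $a(Y_b)=1$ watches no site of*
$$A_b=\{(i,w,h,t):h(\ell(w))=b_i\}.$$

*(b) Otherwise, every $Y'$ with $a(Y')>\epsilon$ watches all but at most $2\epsilon|X|$ sites.*

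The proofs are in Sections A.2 and A.3. The sets $A_b$ have the form used in Section 2: block $i$ consists of the sites with first coordinate $i$, and it is halved by the sign of $h(\ell(w))$.

**Description of the instance.** Apply Lemma 5 with $\epsilon=10^{-5}$ and $J=|\Phi|$, and with $N$ polynomially large so that $304|Y|/|X|\le\epsilon$. Take a tree of depth 3 with children indexed by $X$. Give each internal node $v$ its own copy $Y(v)$ of the guards, which watch the children of $v$.

The locations are the leaves and all the guards. A location is *below* $v$ if it is a leaf of the subtree of $v$, or a guard of a node of that subtree, including $v$ itself. We use these constants:

| $j$ | $c_j$ | $H_j$ | $\gamma_j$ | $\alpha_j$ | $\rho_j=\alpha_j+\gamma_j$ |
|---|---|---|---|---|---|
| 0 | 139 | 52 | 191 | 22 | 213 |
| 1 | 79 | 15 | 94 | 6 | 100 |
| 2 | 36 | 3 | 39 | 1 | 40 |
| 3 | – | – | 12 | 0 | 12 |

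For $j=0,1,2$ they satisfy $\gamma_j=c_j+H_j$ and

$$\gamma_{j+1}^2\le4c_j(\alpha_j-\alpha_{j+1}),\tag{3}$$
$$(\gamma_{j+1}+\rho_{j+1})^2\le4c_j(\alpha_j-\alpha_{j+1}+H_j).\tag{4}$$

Numerically, (3) reads $8836\le8896$, $1521\le1580$ and $144\le144$. Inequality (4) reads $37636\le37808$, $6241\le6320$ and $576\le576$.

Put $r_j=\rho_j/|X|^j$, so that $2r_{j+1}\le r_j$. Given two distinct locations, let $v$ be the deepest node having both below it, and let $j$ be its depth. Their distance $D$ is $r_{j+1}$ if one of them is a guard in $Y(v)$ and the other is below a child that this guard watches. Otherwise it is $2r_{j+1}$.

To check the triangle inequality, take three locations, and let $j$ be the depth of the deepest node having all three below it. If no two are below the same child, all three distances lie in $\{r_{j+1},2r_{j+1}\}$. If two are below the same child, they are within $r_{j+1}$ of each other, and their distances to the third are equal and at least $r_{j+1}$.

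Define $F_0$ by (2), with $\tau_j=H_j/\gamma_j$ and $a_v(T)=a(T\cap Y(v))$. When $\Phi$ is satisfiable, define the functions $F_b$ in the same way. If there are $m$ groups, one application of (2) turns a common denominator $Q'$ into $\gamma_jm(|X|Q'/\delta)^2$. Hence all these functions have a common denominator $Q\ge|X|^3$ of polynomial size, which can be computed without knowing $\ell$. We apply Lemma 4 with this $Q$.

**Analysis.** The bounds parallel those of Lemma 3.

**Lemma 6.** *If $\Phi$ is satisfiable, then $\mathsf{opt}\ge505-1146\delta$ under every $\mathcal M_{F_b}$. If it is not, then $\mathsf{opt}\le213+602\epsilon$ under $\mathcal M_{F_0}$.*

*Proof.* Suppose that $\Phi$ is satisfiable, and define live and chosen nodes as before. Let $B$ contain one leaf below each chosen node. Let $C$ contain the live leaves, together with the copy of $Y_b$ at each live internal node. Lemma 1 gives $F_b(C)\ge191(1-3\delta)$.

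No guard in $C$ watches a chosen node. So the leaf of $B$ below a chosen node of depth $j$ is at distance at least $2r_j$ from the rest of $B\cup C$. Therefore

$$\mathrm{rew}(B,C)\ge2\sum_{j=1}^32^{-j}\rho_j=123,$$

and Lemma 4(a) gives the first claim.

Now suppose that $\Phi$ is unsatisfiable, and fix disjoint $B,C$. By Lemma 4(b), it suffices to prove $F_0(C)+\mathrm{rew}(B,C)\le213+601\epsilon$. We may assume $|B\cup C|\ge2$.

Call a node *lone* if exactly one location of $B\cup C$ is below it, this location is in $B$, and at least two locations of $B\cup C$ are below its parent. A location of $B$ that is below no lone node must be a guard in some $Y(v)$, with another location of $B\cup C$ below $v$. Such guards contribute in total at most

$$\sum_{j=0}^2|X|^j\,|Y|\cdot2r_{j+1}=304|Y|/|X|\le\epsilon .$$

Give each lone node of depth $j$ a *base reward* of $r_j$. Give it an additional *bonus* of $r_j$ if no guard in $C$ watches it. These amounts cover the contribution of its location to $\mathrm{rew}(B,C)$.

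For $v$ of depth $j$, let $R_v$ be $|X|^j$ times the sum of all base rewards and bonuses in its subtree, excluding the bonus of $v$ itself. Put $z_v=1-g_v(C)$. We claim that

$$R_v\le\alpha_j+\gamma_jz_v+200(3-j)\epsilon .\tag{5}$$

This holds for a lone node, where $R_v=\rho_j$ and $z_v=1$. It also holds for any other leaf, where $R_v=0$.

For any remaining node $v$, let $\mu=\operatorname{avg}_uz_u$, and let $p$ be the fraction of its children that receive a bonus. Lone children have $z_u=1$, so $p\le\mu$. By (2) and induction,

$$\gamma_jz_v=c_j\mu^2+H_j(1-a_v(C)),\qquad R_v\le\alpha_{j+1}+\gamma_{j+1}\mu+\rho_{j+1}p+200(2-j)\epsilon .$$

*Case 1: $a_v(C)>\epsilon$.* Lemma 5(b) gives $p\le2\epsilon$, so $\rho_{j+1}p\le200\epsilon$. By AM-GM and (3),
$$\alpha_{j+1}+\gamma_{j+1}\mu\le\alpha_j+c_j\mu^2\le\alpha_j+\gamma_jz_v .$$

*Case 2: $a_v(C)\le\epsilon$.* By $p\le\mu$, AM-GM and (4),
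$$\alpha_{j+1}+\gamma_{j+1}\mu+\rho_{j+1}p\le\alpha_j+H_j+c_j\mu^2\le\alpha_j+\gamma_jz_v+52\epsilon .$$

This proves (5). At the root we obtain

$$F_0(C)+\mathrm{rew}(B,C)\le\gamma_0(1-z_{\rm root})+R_{\rm root}+\epsilon\le213+601\epsilon.\qquad\square$$

*Proof of Theorem 2.* Suppose that a polynomial time algorithm has factor $0.422$. Given $\Phi$, build the metric space and run the algorithm under $\mathcal M_{F_0}$. Since $F_0$ depends on neither $\ell$ nor $b$, we can evaluate it, and so answer the queries in polynomial time by (M1). Accept if the output has value above $213.01$.

By Lemma 6, an unsatisfiable formula is never accepted. Suppose that $\Phi$ is satisfiable. The number of queries is polynomial in $J=|\Phi|$. So Lemma 2 provides a $b$ for which the outputs under $\mathcal M_{F_0}$ and $\mathcal M_{F_b}$ agree with probability $1-o(1)$. The matroid $\mathcal M_{F_b}$ is used only in this analysis and is never constructed.

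Under $\mathcal M_{F_b}$, the value of the output is always at most $\mathsf{opt}$, and its expectation is at least $0.422\cdot\mathsf{opt}$. Hence, with probability at least $10^{-4}$, it is at least

$$0.4219\cdot\mathsf{opt}\ge0.4219\,(505-1146\delta)>213.05 .$$

We therefore accept with probability at least $10^{-4}-o(1)$, and repetition places SAT in RP. If the algorithm is deterministic, the two outputs are equal for all sufficiently long satisfiable formulas, and SAT is in P. $\square$

## 4 Hardness for Partition Matroids

An explicit matroid cannot hide anything behind an oracle. Instead, we let the hidden signs $b$ be a solution to a system of linear equations.

**Theorem 3.** *For every constant $\beta>17/36$, it is NP-hard to approximate sum-min diversity to a factor $\beta$ over the independent sets of an explicitly given partition matroid.*

We use the following form of Håstad's theorem, derived in Section A.4.

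**Lemma 7.** *Fix $\epsilon>0$. Given $\Phi$, we can compute in polynomial time an integer $J$ and a distribution $\mathcal D$ on tuples $(i_1,i_2,i_3,\omega)\in[J]^3\times\{\pm1\}$, with each $i_p$ uniform, such that:*

*(a) If $\Phi$ is satisfiable, some $b\in\{\pm1\}^J$ has $\Pr[b_{i_1}b_{i_2}b_{i_3}=\omega]\ge1-\epsilon$.*

*(b) Otherwise, $|\mathbb E[\omega\,o_1(i_1)o_2(i_2)o_3(i_3)]|\le9\epsilon$ for all $o_1,o_2,o_3:[J]\to[-1,1]$.*

**Description of the instance.** Fix a small $\epsilon>0$. Apply Lemma 5 with this $J$, and with $N$ large enough that $|Y|\le\epsilon|X|$. Let $L=X\cup Y$ and $r=6/|X|$. A guard is at distance $r$ from each site that it watches. All other pairs of locations are at distance $2r$.

Consider two random sets of sites, with $w\in W$ and $t\in[N]$ uniform.

- A *clause* is $\{(i_p,w,h_p,t):p=1,2,3\}$. Here $(i_1,i_2,i_3,\omega)\sim\mathcal D$, and $(h_1,h_2,h_3)$ is uniform among the triples whose pointwise product is the constant $-\omega$.
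- A *pair* is $\{(i,w,h,t),(i,w,-h,t)\}$, with $i$ and $h$ uniform.

Let $P_1(T)$ and $P_2(T)$ be the probabilities that $T$ meets the clause and the pair, respectively. Put

$$F(T)=8P_1(T)+3P_2(T)+4\,a(T\cap Y).$$

This is a weighted coverage function with polynomially many sets. Round its weights down to multiples of $1/Q$, where $Q\ge|X|$ is polynomially large, so that no value of $F$ changes by more than $\epsilon$. List each set with multiplicity $Q$ times its rounded weight, and apply the partition matroid version of Lemma 4.

*Proof of Theorem 3.* Suppose that $\Phi$ is satisfiable. Take $b$ from Lemma 7(a), and put $B=A_b$ and $C=(X\setminus A_b)\cup Y_b$. Then $\mathrm{rew}(B,C)=6$ and $P_2(C)=a(Y_b)=1$. A clause contained in $A_b$ has

$$b_{i_1}b_{i_2}b_{i_3}=\prod_ph_p(\ell(w))=-\omega,$$

so $P_1(C)\ge1-\epsilon$. Lemma 4(a) gives $\mathsf{opt}\ge2\cdot15+6-O(\epsilon)=36-O(\epsilon)$.

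Now suppose that $\Phi$ is unsatisfiable, and fix disjoint $B,C$. Let $\kappa$ be the indicator function of $X\setminus C$, and let $q$ be its average over $X$. For a site $x$, write $-x$ for the site with $h$ negated. Put

$$e(x)=\kappa(x)+\kappa(-x)\in\{0,1,2\},\qquad o(x)=\kappa(x)-\kappa(-x).$$

For a random clause $(x_1,x_2,x_3)$, write $e_p=e(x_p)$ and $o_p=o(x_p)$. Negating any two of the $x_p$ preserves the distribution of the clause. So the mixed terms vanish in the following expansion:

$$8(1-P_1(C))=\mathbb E\prod_{p=1}^3(e_p+o_p)=\mathbb E[e_1e_2e_3]+\mathbb E[o_1o_2o_3].$$

Write $h_1=-\omega h_1'$. Then $(w,t,h_1',h_2,h_3)$ is independent of $(i_1,i_2,i_3,\omega)$, and $o_1=-\omega\cdot o(i_1,w,h_1',t)$. Conditioning on the former tuple and applying Lemma 7(b) gives $|\mathbb E[o_1o_2o_3]|\le9\epsilon$.

Each $x_p$ is a uniform site. Hence $6q=\mathbb E[e_1+e_2+e_3]$ and $3(1-P_2(C))=\mathbb E\,\#\{p:e_p=2\}$. For $\theta\in\{1,2\}$, it follows that

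$$6\theta q+8P_1(C)+3P_2(C)\le11+9\epsilon+\max_{e\in\{0,1,2\}^3}\Psi_\theta(e),\tag{6}$$

where $\Psi_\theta(e)=\theta(e_1+e_2+e_3)-e_1e_2e_3-\#\{p:e_p=2\}$. Up to permuting coordinates, there are ten cases:

| $e$ | 000 | 001 | 002 | 011 | 012 | 022 | 111 | 112 | 122 | 222 |
|---|---|---|---|---|---|---|---|---|---|---|
| $\Psi_1$ | 0 | 1 | 1 | 2 | 2 | 2 | 2 | 1 | −1 | −5 |
| $\Psi_2$ | 0 | 2 | 3 | 4 | 5 | 6 | 5 | 5 | 4 | 1 |

So the right side of (6) is $13+9\epsilon$ for $\theta=1$, and $17+9\epsilon$ for $\theta=2$.

The set $B$ contains at most $q|X|$ sites, and its guards contribute at most $2r|Y|\le12\epsilon$ to $\mathrm{rew}(B,C)$.

*Case 1: $a(C\cap Y)>\epsilon$.* By Lemma 5(b), $\mathrm{rew}(B,C)\le6q+24\epsilon$. Using (6) with $\theta=1$, we get $F(C)+\mathrm{rew}(B,C)\le13+4+O(\epsilon)$.

*Case 2: $a(C\cap Y)\le\epsilon$.* We always have $\mathrm{rew}(B,C)\le12q+12\epsilon$. Using (6) with $\theta=2$, we get $F(C)+\mathrm{rew}(B,C)\le17+O(\epsilon)$.

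By Lemma 4(b), $\mathsf{opt}\le17+O(\epsilon)$. Taking $\epsilon$ small enough completes the proof. $\square$

**Conclusions.** Unless NP = RP, the best polynomial time factor for sum-min diversity under oracle matroid constraints lies between the $1/8$ of [4] and $0.422$. We do not determine it, and we do not claim that our constants are optimal. The constructions rely on the matroid to make distant clusters substitutes for one another. In particular, they give no hardness below $1/2$ for a cardinality constraint.

# Supplementary Material

## A Full Proofs of Lemmas

### A.1 Proof of Lemma 1

Put $s=(x+y)/2$, $t=(x-y)/2$ and $\chi(t)=\operatorname{sign}(t)\max\{|t|-\delta,0\}$. Then $\varphi=\psi(s)+\chi(t)^2$. We have

$$\psi(s)+t^2=1-(1-x)(1-y),\qquad 0\le t^2-\chi(t)^2\le2\delta|t|\le\delta .$$

Hence $0\le\varphi\le1$, $\varphi(0,0)=0$ and $\varphi(0,y)\ge y-\delta$.

The function $\varphi$ is continuously differentiable, and

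$$\partial_x\varphi=1-s+\chi(t)\ge1-\max\{x,y\}\ge0 .$$

Since $\chi$ is 1-Lipschitz, this derivative is nonincreasing in both $x$ and $y$. By symmetry, $\partial_y\varphi$ has the same two properties. In particular, $\varphi(f_1,f_2)$ is monotone.

For submodularity, let $T\subseteq T'$. Let $p\le p'$ be the values of the vector $(f_1,f_2)$ on these two sets. Adding a location outside $T'$ increases them by vectors $\Delta\ge\Delta'\ge0$, respectively. The gradient of $\varphi$ is nonnegative and nonincreasing, so

$$\varphi(p+\Delta)-\varphi(p)\ge\varphi(p+\Delta')-\varphi(p)\ge\varphi(p'+\Delta')-\varphi(p').$$

The same argument with $\chi\equiv0$ handles $\psi(\frac{f_1+f_2}{2})$. $\square$

### A.2 Proof of Lemma 4

Let $\Gamma=\lceil402|L|/\epsilon\rceil$. Start from the $m$-vertex graph of the independent set reduction. Let $G$ be its $t$-th lexicographic power, for the least $t$ with $m^{t/3}\ge\Gamma$. Then $G$ has at most $m\Gamma^3$ vertices. Put $k=\lceil m^{2t/3}\rceil\ge\Gamma$. The independence number is multiplicative under this product. So for $G$ it is at least $k$ if $\Phi$ is satisfiable, and at most $k/\Gamma$ otherwise.

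Let $K=kQ$. At each location place one free point, and $200Q$ copies of $G$ whose vertices are non-free points. Two points at the same location are at distance $1/K$ if they are adjacent in a copy of $G$, and at distance $2/K$ otherwise. Points at different locations inherit the distance $D$, which is at least $1/Q\ge2/K$. This defines a metric.

*(a)* The numbers prescribed by (M2) for $C$ are multiples of $k$, and each is at most $200Qk$. Realize them by taking $k$ pairwise nonadjacent vertices from suitably many copies of $G$. Each of these $KF(C)$ points contributes at least $2/K$. Add the free point of each location in $B$. These points contribute at least $\mathrm{rew}(B,C)$.

*(b)* Let $S$ be independent in the matroid. Let $B$ and $C$ be the sets of locations holding exactly one and at least two points of $S$, respectively. The points in $B$ contribute $\mathrm{rew}(B,C)$.

A non-free point in $C$ that has a $G$-neighbor in $S$ contributes $1/K$. By (1), these points contribute at most $F(C)$ in total. Every other point in $C$ contributes at most $2/K$. Within a copy of $G$, these other points are pairwise nonadjacent, so there are at most $|L|(1+200Qk/\Gamma)$ of them. They contribute at most $402|L|/\Gamma\le\epsilon$.

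*Partition matroids.* Discard the empty sets $Z_i$, which leaves at most $200Q$ sets. Form part $i$, with capacity $k$, from the $i$-th copies of $G$ at the locations of $Z_i$. Delete all unused copies. Make each free point a part of capacity 1.

Independent sets of this partition matroid satisfy (1), which is all that the proof of (b) used. For (a), consider each $Z_i$ that meets $C$, and take $k$ pairwise nonadjacent vertices from the $i$-th copy at one location of $Z_i\cap C$. This again gives $KF(C)$ points. $\square$

### A.3 Proof of Lemma 5

Let $l=\log_2(1/\epsilon)$. Take a label cover instance with soundness $s=\epsilon^2/(2l^2)$, and a constant $M$ with $(1-\epsilon^2/2)^M\le\epsilon$.

A *test* is a triple $(i,e,e')$, where $i\in[J]$, and $e=wu$ and $e'=w'u$ are edges at a common vertex $u\in U$. We allow $e=e'$. An *answer* to this test is a triple $(\lambda,\lambda',\zeta)\in\Sigma^2\times\{\pm1\}$ with $\pi_e(\lambda)=\pi_{e'}(\lambda')$. The answer *assigns* $\lambda$ to $(i,w)$ and $\lambda'$ to $(i,w')$. It watches the sites $(i,w,h,t)$ with $h(\lambda)\ne\zeta$, and the sites $(i,w',h,t)$ with $h(\lambda')\ne\zeta$.

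There is one group for each $M$-tuple of tests. The group has one guard for each way of answering all $M$ tests. A guard watches every site watched by one of its answers. Since $M$ and $\Sigma$ are constant, the construction has polynomial size.

*(a)* Let $\ell$ satisfy all edges. From each group, select the guard that answers every test $(i,wu,w'u)$ with $(\ell(w),\ell(w'),b_i)$. These guards watch only sites outside $A_b$.

*(b)* Suppose that $Y'$ leaves more than $2\epsilon|X|$ sites unwatched. Let $\Lambda_{i,w}$ be the set of labels assigned to $(i,w)$ by answers of guards in $Y'$. Each label in this set prescribes one coordinate of $h$ for any unwatched site $(i,w,h,t)$. So at most a fraction $2^{-|\Lambda_{i,w}|}$ of the sites with first coordinates $(i,w)$ are unwatched.

By averaging, at least a fraction $\epsilon$ of the pairs $(i,w)$ have at least a fraction $\epsilon$ of their sites unwatched. Call these pairs *short*. They satisfy $|\Lambda_{i,w}|\le l$. By biregularity and the Cauchy–Schwarz inequality, both pairs of a uniformly random test are short with probability at least $\epsilon^2$.

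Call a test *consistent* if $\pi_e(\lambda)=\pi_{e'}(\lambda')$ for some $\lambda\in\Lambda_{i,w}$ and $\lambda'\in\Lambda_{i,w'}$. Let $\nu$ be the fraction of tests that are consistent and have both pairs short. We bound $\nu$ using a random labeling:

1. Choose $i$ uniformly.
2. Label each $w$ independently and uniformly from $\Lambda_{i,w}$, or arbitrarily if this set is empty.
3. Label each $u$ by projecting the label of a uniformly random neighbor.

Consider a consistent test with both pairs short. If $w\neq w'$, the two projected labels agree with probability at least $1/l^2$. If $w=w'$, then $e=e'$ and they always agree. So the labeling satisfies an expected fraction at least $\nu/l^2$ of the edges. It follows that $\nu\le sl^2=\epsilon^2/2$.

Thus at least a fraction $\epsilon^2/2$ of the tests are inconsistent. A group that meets $Y'$ consists only of consistent tests, so $a(Y')\le(1-\epsilon^2/2)^M\le\epsilon$. $\square$

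### A.4 Proof of Lemma 7

Take Håstad's system of equations, and let $[J]$ index the occurrences of variables in it. To sample from $\mathcal D$, choose a uniformly random equation, with right side $\omega$, and order its variables randomly. Then replace each variable independently by a uniformly random occurrence of that variable. Each $i_p$ is uniform on $[J]$. Part (a) follows by giving each occurrence the value of its variable in a good assignment.

For (b), average each $o_p$ over the occurrences of each variable, obtaining vectors $\bar o_p$ with entries in $[-1,1]$. The expectation in (b) equals $\mathcal T(\bar o_1,\bar o_2,\bar o_3)$ for a symmetric trilinear form $\mathcal T$.

For a $\pm1$ assignment $y$, the number $\mathcal T(y,y,y)$ is the fraction of satisfied equations minus the fraction of violated ones. It is therefore at most $2\epsilon$. As a polynomial in $y$ it is odd, and it is multilinear because each equation has three distinct variables. Hence $|\mathcal T(y,y,y)|\le2\epsilon$ for all $y$ with entries in $[-1,1]$.

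Finally, let $\xi_1,\xi_2,\xi_3$ be independent uniform signs, and let $y=\sum_p\xi_p\bar o_p$. Its entries lie in $[-3,3]$. By the polarization identity,

$$|\mathcal T(\bar o_1,\bar o_2,\bar o_3)|=\tfrac16\,\big|\mathbb E[\xi_1\xi_2\xi_3\,\mathcal T(y,y,y)]\big|\le\tfrac16\cdot27\cdot2\epsilon=9\epsilon.\qquad\square$$
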